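# An Area Formula for De-coupled Doubly Robust Inference: Minimax Rates under Entropy Constraints with Decaying Missing-at-Random Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-supervised causal inference, a potential outcome is seen only when a unit passes two filters, treatment and labeling. Their propensity scores are learned from samples of very different sizes. We determine what this asymmetry is worth.

Consider i.i.d. data with $K$ nested filters, where of order $N_k$ units pass the $k$-th filter and $n=N_K$. Suppose that the outcome has bounded conditional mean and variance, and that each propensity lies within constant factors of a known, possibly vanishing, rate. Let the working models for the outcome regression and the $k$-th propensity have metric entropies at most $H_0$ and $H_k$. In the worst case over such models, the minimax error for the counterfactual mean has exact order

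$$
n^{-1/2}+\sum_{k=1}^K \operatorname{Area}\Big\{(x,y)\in(0,1]^2:\ nx^2\vee N_ky^2\le H_0(x)\wedge H_k(y)\Big\}.
$$

The entropies are arbitrary nonincreasing functions with values in $[1,\infty]$, so misspecified and unrestricted nuisances are included. One estimator attains the rate without knowing which candidate models are correct or how well they approximate the truth. When the areas are $o(n^{-1/2})$, a blocked version gives valid Wald intervals under two further moment conditions. We also obtain the exact rate for sparse linear and logistic models with arbitrary bounded designs in high dimension. The estimator is not computationally efficient.

**Keywords:** causal inference, decaying overlap, metric entropy, minimax rate, model double robustness, semi-supervised learning.

## 1. Introduction

Large health and administrative databases record covariates $X$ and a binary treatment $T$ for all $N$ units, but an outcome $Y$ for only a few. The labeled units, marked by $R=1$, are rarely a simple random sample. Estimating the average treatment effect (ATE) therefore requires correcting for both confounding and labeling bias.

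Zhang, Chakrabortty and Bradic (2023), henceforth ZCB, formulate this as a *decaying missing-at-random* (MAR) problem, in which the effective number of labels $n$ may be $o(N)$. Three nuisance functions appear: the outcome regression (OR), the treatment propensity score (PS) and the labeling PS. ZCB observe that the treatment PS can be learned from all $N$ units, and they propose a de-coupled doubly robust (DR) estimator to exploit this. When the OR has a non-vanishing approximation error, their theorem needs the treatment fit to converge at the rate $o(n^{-1/2})$.

This leaves open what de-coupling can achieve. How complex, and how wrong, may each of the three working models be for given $n$ and $N$?

### 1.1. The decaying MAR framework with nested layers

Fix $K\ge1$. We observe $N$ independent copies $O_1,\dots,O_N$ of

$$
O=(X,\Gamma_1,\dots,\Gamma_K,\Gamma_KY),\qquad 1=\Gamma_0\ge\Gamma_1\ge\dots\ge\Gamma_K,
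$$

where the $\Gamma_k$ are binary. The target is

$$
\theta=\mathbb E\{m(X)\},\qquad m(X)=\mathbb E(Y\mid X,\Gamma_K=1).
$$

The main setting of ZCB is $K=2$, $\Gamma_1=T$ and $\Gamma_2=TR$. Under their unconfoundedness and MAR conditions, $\theta=\mathbb E\{Y(1)\}$.

**Assumption 1 (Decaying overlap and moments).** For known $b\in(0,1/4]$ and $\rho_1,\dots,\rho_K\in(0,1]$, almost surely,

$$
\mathbb P(\Gamma_k=1\mid X,\Gamma_{k-1}=1)=\rho_k\nu_k(X),\qquad b\le\nu_k(X)\le1,
$$

$$
0\le m(X)\le1,\qquad \operatorname{Var}(Y\mid X,\Gamma_K=1)\le1.
$$

The rates $\rho_k$ may tend to zero. Put $\gamma_k=\rho_1\cdots\rho_k$, $N_k=N\gamma_k$ and $n=N_K$, and assume $n\ge2$. The index $0$ refers to the outcome:

$$
\nu_0=m,\qquad \gamma_0=\gamma_K,\qquad N_0=n.
$$

No condition is placed on the distribution of $X$.

**Challenges and objectives.** The nuisance errors have different scales and interact through a product of propensities. The best way to remove the bias of a layer depends on whether its PS or the OR is simpler, which is unknown. We seek a rate that is sharp in every regime and one procedure that attains it.

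### 1.2. Contributions

**An exact rate.** Theorem 4.1 proves the area formula under Assumption 1, in the worst case over working models of given entropies. It needs no regularity of the entropies and has no logarithmic gap. Le Cam's equation $n\epsilon^2\asymp H(\epsilon)$ describes the error of estimating one function (Le Cam, 1973; Yang and Barron, 1999). The area formula is a counterpart for a doubly robust functional.

**Robustness layer by layer.** Each layer contributes its own area, and either of its two nuisances can make that area small. For correct models of log-cardinality $L_j$, root-$n$ estimation is possible if $L_0\wedge L_k\lesssim\sqrt{N_k}$ for every $k$.

**Adaptation and inference.** Theorem 4.2 attains the rate from any countable library of candidates, using only their code lengths and the constants in Assumption 1. Theorem 4.3 gives Wald intervals when the areas are negligible, under a variance lower bound and a fourth-moment bound.

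**Organization.** Section 2 defines the areas and decomposes the bias. Section 3 constructs the estimator, Section 4 states the results, and Section 5 compares them with earlier work. Section 6 discusses limitations. All proofs are in the Supplement.

**Notation.** Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K$ and $b$ unless stated otherwise. The index $k$ ranges over $1,\dots,K$. The norm $\|\cdot\|$ is that of $L_2(P_X)$. For sequences, $\langle f,g\rangle_N=N^{-1}\sum_tf_tg_t$ and $\|f\|_N^2=\langle f,f\rangle_N$. We write $[u]=(-1)\vee(u\wedge1)$.

## 2. Preliminaries: entropy and the bias of the DR score

### 2.1. Working models and areas

An *entropy function* is a nonincreasing map from $(0,1]$ to $[1,\infty]$. Let $H=(H_0,\dots,H_K)$ be a tuple of them.

A *system of working models* $\mathcal G$ with entropy $H$ consists of a covariate space and, whenever $H_j(\epsilon)<\infty$, a set $\mathcal G_j(\epsilon)$ of at most $e^{H_j(\epsilon)}$ measurable functions into $[0,1]$. Let $\mathcal P(\mathcal G)$ contain the laws satisfying Assumption 1 for which

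$$
\min_{f\in\mathcal G_j(\epsilon)}\|f-\nu_j\|\le\epsilon\quad\text{whenever }H_j(\epsilon)<\infty .
$$

For example, the $\mathcal G_j(\epsilon)$ may be sup-norm nets of a class containing $\nu_j$. Setting $H_j(\epsilon)=\infty$ for $\epsilon<a$ permits misspecification of size $a$. Setting $H_j\equiv\infty$ leaves $\nu_j$ unrestricted.

Define

$$
\mathcal R(H)=\sup_{\mathcal G}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P(\mathcal G)}\mathbb E_P|\hat\theta-\theta(P)|.
$$

The estimator may use $\mathcal G$. The outer supremum, as in Hu and Simchi-Levi (2026), makes the guarantee depend on $\mathcal G$ only through its complexity. Finally, let

$$
\Omega_k=\{(x,y)\in(0,1]^2: nx^2\vee N_ky^2\le H_0(x)\wedge H_k(y)\},\qquad A_k(H)=\operatorname{Area}(\Omega_k),
$$

$$
\zeta_j=\sup\{\epsilon\in(0,1]:N_j\epsilon^2\le H_j(\epsilon)\},\qquad D_j=N_j\zeta_j^2 .
$$

Thus $\zeta_j$ is the usual critical radius, and $D_j$ is an effective dimension.

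### 2.2. Residuals and a bias decomposition

Let $z=(z_0,\dots,z_K)\in\mathbb B=[0,1]\times[b,1]^K$ be a forecast of $\nu=(\nu_0(X),\dots,\nu_K(X))$. With $Q_k(z)=z_1\cdots z_k$, define the residuals and the DR score

$$
Z_0(z)=\frac{\Gamma_K(Y-z_0)}{Q_K(z)},\qquad
Z_k(z)=\frac{\Gamma_k-\rho_kz_k\Gamma_{k-1}}{Q_k(z)},\qquad
\psi(z)=z_0+\frac{Z_0(z)}{\gamma_K}.
$$

Write

$$
e_j=\nu_j(X)-z_j,\qquad \mu_j=\mathbb E\{Z_j(z)\mid X\}/\gamma_j,\qquad B=\mathbb E\{\psi(z)\mid X\}-m(X).
$$

Also set $\omega_0=1$, $\omega_k=1/z_k$ and $\Lambda=2b^{-2K}$.

**Lemma 2.1.** Let Assumption 1 hold.

(a) For each $j$, $\mu_j=c_je_j$ with $b^K\le c_j\le b^{-K}$, and $\mathbb E\{Z_j(z)^2\mid X\}\le\Lambda\gamma_j$.

(b) We have $|B|\le C|e_0|\sum_k|e_k|$. For every $k_*\in\{0,\dots,K\}$,

$$
\Big|B-\sum_{k\le k_*}\mu_ke_0-\sum_{k>k_*}\mu_0\omega_ke_k\Big|\le C\sum_{k>k_*}e_k^2. \tag{2.1}
$$

In (2.1), an early layer is controlled if its residual is nearly uncorrelated with the OR error. A late layer is controlled if the outcome residual is nearly uncorrelated with its PS error. The estimator enforces both conditions at every layer, so $k_*$ is chosen only in the proof.

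## 3. The estimator

A *library* consists of countable sets $\mathcal F_0,\dots,\mathcal F_K$ of measurable functions into $[0,1]$, with code lengths satisfying $\sum_{f\in\mathcal F_j}e^{-L_j(f)}\le1$. It may combine discretized sparse models, networks of all sizes, and black-box fits from independent data.

We choose the forecasts sequentially by *defensive forecasting* (Vovk, Takemura and Shafer, 2005; Perdomo and Recht, 2025). Each moment condition is represented by a bet against the forecast. The forecast is then chosen so that the total wealth cannot grow in expectation.

### 3.1. The bets

Put $\eta=b^{3K}/16$. A bet consists of a function $\phi(X,z)$, a residual index $i$ and a cost $\ell$. We include the following bets, each with both signs.

1. *Tracking bets.* For each $j$ and $f\in\mathcal F_j$, take
$$i=j,\qquad \ell=L_j(f),\qquad \phi=\pm\eta\{f(X)-z_j\}.$$

2. *Balancing bets.* For each pair $(i,j)$ of the form $(k,0)$ or $(0,k)$, each $f\in\mathcal F_j$, each $g\in\mathcal F_j\cup\{*\}$ and each integer $q\ge0$, take
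$$
\ell=L_j(f)+L_j(g)+q+1,\qquad
\phi=\pm\eta\,\omega_j\Big[2^q\sqrt{\ell/N_i}\,\{f(X)-g(X)\}\Big].
$$
For $g=*$, read $g(X)=z_j$ and $L_j(*)=0$.

Each bet starts with wealth $W_0(\phi)=e^{-\ell}/(9K)$. The total is at most one, since

$$2(K+1)+8K\sum_{q\ge0}e^{-q-1}\le9K.$$

### 3.2. The forecasts

At step $t$, given $X_t$, define

$$
F_{t,i}(z)=\sum_{\phi\text{ with index }i}W_{t-1}(\phi)\,\phi(X_t,z),\qquad i=0,\dots,K.
$$

The series converges uniformly, so $F_t$ is continuous. By Brouwer's theorem there is a solution of

$$
z_t=\Pi_{\mathbb B}\{z_t+F_t(z_t)\}, \tag{3.1}
$$

where $\Pi_{\mathbb B}$ is coordinatewise projection. Choose one measurably, which the measurable selection theorem allows.

After observing $O_t$, write $Z_{i,t}$ and $\psi_t$ for the residuals and score at $z_t$, and put $\phi_t=\phi(X_t,z_t)$. Update each bet by

$$
W_t(\phi)=W_{t-1}(\phi)\,\frac{1+\phi_tZ_{i,t}+\phi_t^2Z_{i,t}^2}{1+2\Lambda\gamma_i\phi_t^2}. \tag{3.2}
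$$

The quadratic numerator accommodates unbounded outcomes, in the manner of Catoni (2012). The estimator and its variance estimate are

$$
\hat\theta=N^{-1}\sum_t\psi_t,\qquad \hat\Sigma=N^{-1}\sum_t(\psi_t-\hat\theta)^2 .
$$

The *$J$-block version*, for $J$ dividing $N$, runs the procedure separately on $J$ equal blocks, with $N_i/J$ in place of $N_i$. It pools all the scores in $\hat\theta$ and $\hat\Sigma$.

## 4. Theoretical results

### 4.1. The minimax rate, adaptation and inference

**Theorem 4.1 (Area formula).** For every tuple $H$ of entropy functions, and all $N,\rho_1,\dots,\rho_K$ with $n\ge2$,

$$
\mathcal R(H)\asymp n^{-1/2}+\sum_{k=1}^KA_k(H).
$$

The lower bound holds even when $P_X$ is known, $Y$ is binary, and the working models approximate in sup norm.

To interpret $\Omega_k$, perturb the OR by $x$ and the $k$-th PS by $y$ along a common direction. This creates a bias of order $xy$. The direction is undetectable if it is hidden among roughly $\exp(nx^2\vee N_ky^2)$ candidates. The region $\Omega_k$ contains the amplitudes at which both models have room for that many candidates.

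For a library and a law $P$, define the entropy functions

$$
H_j^P(\epsilon)=\log_2(2/\epsilon)+\min\{L_j(f):f\in\mathcal F_j,\ \|f-\nu_j\|\le\epsilon\},
$$

with $\min\emptyset=\infty$. These functions are unknown to the estimator.

**Theorem 4.2 (Adaptation).** For every library and every law satisfying Assumption 1, the estimator of Section 3 satisfies

$$
\mathbb E|\hat\theta-\theta|\le C\Big\{n^{-1/2}+\sum_kA_k(H^P)\Big\}.
$$

**Theorem 4.3 (Inference).** Consider any sequence of libraries and laws satisfying Assumption 1, with $K$ and $b$ fixed. Suppose that $\operatorname{Var}(Y\mid X,\Gamma_K=1)$ is uniformly bounded away from zero and $\mathbb E(Y^4\mid X,\Gamma_K=1)$ is uniformly bounded. If

$$
J\to\infty\quad\text{and}\quad J\sqrt n\sum_kA_k(H^P)\to0,
$$

then the $J$-block estimator satisfies

$$
\sqrt N\,\hat\Sigma^{-1/2}(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,1),\qquad \hat\Sigma/N=O_p(1/n).
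$$

If also $J\max_j\zeta_j^2\to0$, with the radii computed from $H^P$, then it has the efficient expansion

$$
\hat\theta-\theta=\frac1N\sum_t\left\{m(X_t)-\theta+\frac{\Gamma_{K,t}\{Y_t-m(X_t)\}}{\mathbb P(\Gamma_{K,t}=1\mid X_t)}\right\}+o_p(n^{-1/2}).
$$

**Remark 1 (Uniformity).** Suppose $\sum_kA_k(H)=o(n^{-1/2})$. By (B.3) below, a sufficiently slowly growing $J$ gives Wald intervals that are uniformly valid over the laws in $\mathcal P(\mathcal G)$ satisfying the two moment conditions. If instead $\sqrt n\sum_kA_k(H)\to\infty$, Theorem 4.1 rules out even root-$n$ risk in the worst case.

**Remark 2 (The ATE).** For $K=2$, apply the estimator to each arm and add the error bounds. The lower bound for the treated arm also holds for the ATE: set $Y(0)=0$ and label controls with a fixed probability, so that their labels carry no information.

### 4.2. Consequences for particular working models

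**Corollary 4.4 (One working model per nuisance).** Let $H_j(\epsilon)=\infty$ for $\epsilon<a_j$ and $H_j(\epsilon)=L_j\ge1$ otherwise, where $a_j\in[0,1]$. With $\delta_j(L)=1\wedge\sqrt{L/N_j}$,

$$
\begin{aligned}
A_k\asymp{}& a_0a_k+\delta_0(L_0)\{a_k\wedge\delta_k(L_0)\}+\{a_0\wedge\delta_0(L_k)\}\delta_k(L_k)\\
&+\delta_0(L_0\wedge L_k)\,\delta_k(L_0\wedge L_k).
\end{aligned}
$$

**Corollary 4.5 (Polynomial entropy).** Let $H_j(\epsilon)=\epsilon^{-1/\tau_j}$ for fixed $\tau_j\ge0$, where $\tau_j=0$ means $H_j\equiv\infty$. Let $n\to\infty$. Constants may depend on the $\tau_j$.

(a) If $\tau_0\vee\tau_k>1/2$, then $A_k=o(n^{-1/2})$.

(b) If $\tau_0\vee\tau_k<1/2$, then

$$
A_k\asymp\Big(n^{1/(1+2\tau_0)}\vee N_k^{1/(1+2\tau_k)}\Big)^{-(\tau_0+\tau_k)}.
$$

In this case $A_k=O(n^{-1/2})$ if and only if $N_k^{2(\tau_0+\tau_k)}\gtrsim n^{1+2\tau_k}$.

The next result concerns a fixed, concrete model and has no supremum over working models. Take $K=2$, $\rho_1=1$ and $X\in[-1,1]^d$ with arbitrary distribution. Under Assumption 1, let the OR be linear, the treatment PS logistic, and the labeling PS logistic with offset $\log\rho_2$. Each has an intercept and coefficients in $[-d,d]$. They have at most $s_\alpha$, $s_\pi$ and $s_p$ nonzero slopes, respectively. Each sparsity lies in $\{1,\dots,d\}\cup\{\infty\}$, where $\infty$ means that the function is unrestricted.

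**Corollary 4.6 (Sparse models).** Let $s_1=s_\alpha\wedge s_\pi$, $s_2=s_\alpha\wedge s_p$ and $S_k=s_k\log d$. If $d\ge\max(128,n,s_1^3,s_2^3)$, the minimax absolute error in this model has order

$$
n^{-1/2}+\Big(1\wedge\frac{S_2}{n}\Big)+\sqrt{\Big(1\wedge\frac{S_1}{n}\Big)\Big(1\wedge\frac{S_1}{N}\Big)}.
$$

As $n\to\infty$, root-$n$ risk is therefore attainable if and only if

$$
(s_\alpha\wedge s_p)\log d=O(\sqrt n)\quad\text{and}\quad (s_\alpha\wedge s_\pi)\log d=O\big(\sqrt N\vee N/n\big). \tag{4.1}
$$

## 5. Comparative analysis

**The de-coupled estimator of ZCB.** With a non-vanishing OR approximation error, Theorem 4.2 of ZCB requires a treatment fit with error $o(n^{-1/2})$. For an unrestricted OR, Corollary 4.5 shows when a requirement of this kind is needed.

- If $\tau_1>1/2$, the treatment layer is negligible for every $N_1\ge n$, so no such requirement is needed.
- If $\tau_1<1/2$, the condition $\zeta_1=O(n^{-1/2})$ is necessary in the worst case.

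At the usual sparse rate, ZCB's requirement reads $s_\pi\log d\ll N/n$. Condition (4.1) raises the threshold to $\sqrt N\vee N/n$. For $N=n^{3/2}$, it moves from $n^{1/2}$ to $n^{3/4}$.

Condition (4.1) also gives a third route to robustness. With a correct labeling model satisfying $s_p\log d\lesssim\sqrt n$, the treatment PS may be arbitrary provided $s_\alpha\log d\lesssim\sqrt N\vee N/n$. When $N\gg n^2$, this allows $s_\alpha\log d$ to exceed the number of labels.

ZCB additionally exploit sparsity of the limits of misspecified fits, and they allow an unbounded OR. Those features lie outside our model, so our theorems do not contain theirs.

**Sharp rates for generic learners.** The closest work concerns the partial linear model. Building on Gu, Yin, Cai and Fan (2026), Gu (2026) improves on the product rate of double machine learning by tuning to known approximation and stochastic error budgets. He also extends the upper bounds to treatment effects. Hu and Simchi-Levi (2026) prove the matching lower bound for two learners.

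For $K=1$, the four terms in Corollary 4.4 have the same form as theirs. They measure stochastic error by a local Rademacher radius, whereas we use entropy. They leave open missing-data functionals, more than two nuisances, and adaptation over libraries with unknown budgets. Theorems 4.1 and 4.2 answer these questions for nested missingness in the entropy formulation. They also allow unequal sample sizes and entire approximation curves.

**One correct model.** Athey, Imbens and Wager (2018), Wang and Shah (2024), and Liu, Wang and Wang (2023) obtain root-$n$ inference with one ultra-sparse model and one arbitrary nuisance. Hirshberg and Wager (2021) treat convex outcome classes. Van der Laan, Luedtke and Carone (2024) treat generic fits under a partial orthogonality condition. The threshold $1/2$ in Corollary 4.5 agrees with that of Bradic, Chernozhukov, Newey and Zhu (2019) under approximate sparsity. These results do not assign separate sample sizes to the factors of a propensity.

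**Black-box fits.** Taking $L_j=1$ in Corollary 4.4 gives $n^{-1/2}+\sum_ka_0a_k$. This is the product rate of Chernozhukov et al. (2018). Its optimality for black-box fits is due to Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024).

**Sources of the technique.** Balancing residuals against a class of functions is the multiaccuracy principle (Hébert-Johnson et al., 2018; Kim et al., 2022). Lee and Ma (2024) use online nuisance fits in DR scores. Our upper bound combines defensive forecasting with the chaining of Dudley (1967). Our lower bound uses the second-moment method (Ingster and Suslina, 2003) with hidden orthogonal directions, as do Hu and Simchi-Levi. We superimpose these directions over many scales.

## 6. Discussion

In the setting of ZCB, the labeling area depends only on $n$. The treatment area decreases with $N$. As $N\to\infty$, it tends to the product of the irreducible errors $\sup\{\epsilon:H_j(\epsilon)=\infty\}$ for $j=0,1$. Given entropy information alone, unlabeled records can thus remove the estimation cost of confounding, but they do not reduce the cost of labeling bias.

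The results have three limitations. First, Theorem 4.1 is a worst-case statement. Sparse models attain it, but classes with linear structure can admit faster higher-order estimators (Robins et al., 2008). Second, each propensity must decay uniformly at a known order. Third, the estimator enumerates its library, and we make no claim about polynomial-time attainability.

# Supplement

## A. Preliminary lemmas

**Proof of Lemma 2.1.** Set $Q_0=1$, $r_0=1$ and $r_k=Q_k(\nu)/Q_k(z)$. Since $\mathbb P(\Gamma_k=1\mid X)=\gamma_kQ_k(\nu)$,

$$
\mu_0=r_Ke_0,\qquad \mu_k=\frac{Q_{k-1}(\nu)}{Q_k(z)}e_k=r_k-r_{k-1}.
$$

This gives the bounds on $c_j$. The second-moment bounds follow from $(\Gamma_k-\rho_kz_k\Gamma_{k-1})^2\le\Gamma_k+\rho_k^2\Gamma_{k-1}$ and $\mathbb E\{(Y-z_0)^2\mid X,\Gamma_K=1\}\le2$.

Next, $B=(r_K-1)e_0$, which gives the first claim in (b). It also gives

$$
B=\sum_{k\le k_*}\mu_ke_0+\mu_0\Big(1-\prod_{k>k_*}\frac{z_k}{\nu_k}\Big).
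$$

Expand the product in $\nu$ around $z$. Its first derivatives there are $-1/z_k$, and its second derivatives are bounded on $[b,1]^K$. This proves (2.1). ∎

For $(i,j)=(k,0)$ or $(0,k)$, define

$$
I_{ij}=\int_0^{\zeta_j}\Big(\sqrt{H_j(\epsilon)/N_i}\wedge\zeta_i\Big)\,d\epsilon .
$$

**Lemma A.1.** For any entropy functions, the following hold.

(a) If $D_0\le D_k$, then $A_k=I_{k0}$. If $D_k\le D_0$, then $A_k=I_{0k}\ge\zeta_k^2$.

(b) If $k\le k_*$ and $D_{k_*}\ge D_0$, then $I_{k0}\le A_k\vee A_{k_*}$.

(c) $(\zeta_0\wedge\zeta_k)^2\le A_k/\gamma_K$.

(d) Dividing all sample sizes by $J\ge1$ multiplies each $A_k$ and each $\zeta_j^2$ by at most $J$.

**Proof.** By monotonicity, $H_j(\epsilon)\ge D_j$ for all $\epsilon<\zeta_j$. Up to a null set,

$$
\Omega_k=\{x<\zeta_0,\ y<\zeta_k,\ N_ky^2\le H_0(x),\ nx^2\le H_k(y)\}.
$$

(a) If $D_0\le D_k$, the last constraint is redundant, so the area is $I_{k0}$. If $D_k\le D_0$, the third constraint is redundant, so the area is $I_{0k}$. In that case $N_k\ge n$ gives $\zeta_0\ge\zeta_k$, and also $H_k(y)/n\ge\zeta_k^2$ for $y<\zeta_k$. Hence $I_{0k}\ge\zeta_k^2$.

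(b) If $D_k\ge D_0$, use (a). Otherwise $D_k<D_{k_*}$ and $N_k\ge N_{k_*}$, so $\zeta_k\le\zeta_{k_*}$. Thus $I_{k0}\le I_{k_*0}=A_{k_*}$.

(c) Let $D=D_0\wedge D_k$, so that $D\ge n(\zeta_0\wedge\zeta_k)^2$. The region $\Omega_k$ contains $\{nx^2\vee N_ky^2<D\}$. Therefore $A_k\ge D/\sqrt{nN_k}\ge D/N$.

(d) If $(x,y)$ belongs to the new region, then $(x,y)/\sqrt J$ belongs to the original one. The same argument applies to the radii. ∎

**Lemma A.2.** There are finitely many points $(x_i,y_i)\in\Omega_k$ such that the $x_i$ are distinct powers of two, the $y_i$ are distinct powers of two, and $\sum_ix_iy_i\ge A_k/5$.

**Proof.** The region $\Omega_k$ is closed under decreasing either coordinate. It is therefore covered by the cells $[x,2x)\times[y,2y)$, where $(x,y)\in\Omega_k$ and both coordinates are powers of two. The sum of $xy$ over these points is at least $A_k$.

Keep the highest point in each column. This loses at most a factor of two. Among the remaining points, keep the rightmost in each row, which loses at most another factor of two. A finite subset of what remains has sum at least $A_k/5$. ∎

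## B. Proof of the upper bounds

Until the last proof of this section, $H$ means $H^P$. Let $\mathcal H_t=\sigma(O_1,\dots,O_{t-1},X_t)$. The forecast $z_t$ is $\mathcal H_t$-measurable, so Lemma 2.1 applies conditionally on $\mathcal H_t$. We regard $e_j$, $\mu_j$, $\omega_j$ and $B$ as sequences indexed by $t$.

**Lemma B.1.** Every bet with index $i$ and cost $\ell$ satisfies

$$
\mathbb E|\langle\mu_i,\phi\rangle_N|\le4\Lambda\,\mathbb E\|\phi\|_N^2+\frac{\ell+1+\log(9K)}{N_i}.
$$

**Proof.** Put $a=\gamma_i\phi_t\mu_{i,t}$ and $c=\Lambda\gamma_i\phi_t^2$. Then $|a|\le\eta b^{-K-1}\le1/2$. The conditional mean of the factor in (3.2) is therefore at most

$$\frac{1+a+c}{1+2c}\le1+a.$$

Hence the total wealth $W_t=\sum_\phi W_t(\phi)$ satisfies

$$
\mathbb E(W_t\mid\mathcal H_t)\le W_{t-1}+\sum_i\gamma_i\mu_{i,t}F_{t,i}(z_t).
$$

By (3.1), $F_{t,i}(z_t)(u-z_{i,t})\le0$ for every $u$ in the $i$-th side of $\mathbb B$. Take $u=\nu_i(X_t)$. Since $\mu_{i,t}$ is a positive multiple of $e_{i,t}$, every summand is nonpositive. Thus $\mathbb EW_N\le1$, and Jensen's inequality gives $\mathbb E\log W_N\le0$.

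For every real $u$, $\log(1+u+u^2)\ge u-u^2$. Indeed, $e^u\le1+u+u^2$ for $u\le1$, and $u-u^2<0$ for $u>1$. Applying this to both signs of the bet gives

$$
\Big|\sum_t\phi_tZ_{i,t}\Big|\le\sum_t\phi_t^2(Z_{i,t}^2+2\Lambda\gamma_i)+\log W_N+\ell+\log(9K).
$$

With $V=\Lambda N_i\mathbb E\|\phi\|_N^2$, the right side has mean at most $3V+\ell+\log(9K)$.

The martingale $\sum_t\phi_t(Z_{i,t}-\gamma_i\mu_{i,t})$ has variance at most $V$, so its mean absolute value is at most $V+1$. Add the two bounds and divide by $N_i$. ∎

**Lemma B.2.** For each $j$, $\mathbb E\|e_j\|_N^2\le C\zeta_j^2$.

**Proof.** The claim is immediate if $\zeta_j\ge1/2$. Otherwise $H_j(2\zeta_j)<4N_j\zeta_j^2$. So some $f\in\mathcal F_j$ satisfies

$$\|f-\nu_j\|\le2\zeta_j,\qquad L_j(f)+1\le4N_j\zeta_j^2.$$

Put $h=f-z_j$. Since $2e_jh=e_j^2+h^2-(f-\nu_j)^2$,

$$
\mu_jh\ge\tfrac12b^K(e_j^2+h^2)-\tfrac12b^{-K}(f-\nu_j)^2 .
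$$

Apply Lemma B.1 to $\phi=\eta h$. The terms in $h^2$ cancel because $4\Lambda\eta=b^K/2$. What remains is

$$
\mathbb E\|e_j\|_N^2\le C\|f-\nu_j\|^2+C\{L_j(f)+1\}/N_j\le C\zeta_j^2. \qquad∎
$$

**Lemma B.3.** For $(i,j)=(k,0)$ or $(0,k)$, $\mathbb E|\langle\mu_i\omega_j,e_j\rangle_N|\le CI_{ij}$.

**Proof.** *Step 1: one link.* Consider a balancing bet, and write $h=f-g$ and $\kappa=2^q\sqrt{\ell/N_i}$. Since $|u-[u]|\le u^2$,

$$
\kappa|\langle\mu_i\omega_j,h\rangle_N|\le\eta^{-1}|\langle\mu_i,\phi\rangle_N|+C\kappa^2\|h\|_N^2 .
$$

Also $\|\phi\|_N\le C\kappa\|h\|_N$ and $\ell\ge1$. Lemma B.1 therefore gives

$$
\mathbb E|\langle\mu_i\omega_j,h\rangle_N|\le C\big(2^q\mathbb E\|h\|_N^2+2^{-q}\big)\sqrt{\ell/N_i}. \tag{B.1}
$$

*Step 2: the range of scales.* Put $\epsilon_q=2^{-q}$ and $w_q=\sqrt{H_j(\epsilon_q)/N_i}\wedge\zeta_i$. Choose $q_0\ge0$ with $\zeta_j/2<\epsilon_{q_0}\le\zeta_j$. By monotonicity,

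$$\sum_{q\ge q_0}\epsilon_qw_q\le2I_{ij}.$$

Let $q_1$ be the first $q\ge q_0$ with $H_j(\epsilon_q)\ge N_i\zeta_i^2$. It exists because $H_j(\epsilon_q)\ge q+1$, and it satisfies $w_{q_1}=\zeta_i$.

If $q_1=q_0$, the Cauchy–Schwarz inequality and Lemmas 2.1(a) and B.2 give the bound $C\zeta_i\zeta_j\le C\epsilon_{q_0}w_{q_0}$, and we are done.

*Step 3: chaining.* Otherwise, for $q_0\le q<q_1$, choose $f_q\in\mathcal F_j$ with $\|f_q-\nu_j\|\le\epsilon_q$ and $L_j(f_q)+q+1=H_j(\epsilon_q)$. Write

$$
e_j=(f_{q_0}-z_j)+\sum_{q_0<q<q_1}(f_q-f_{q-1})+(\nu_j-f_{q_1-1}).
$$

The link with index $q$ has mean square at most $C\epsilon_q^2$. For the first link this uses Lemma B.2. Its bet has cost at most $2H_j(\epsilon_q)$, so by (B.1) it contributes at most $C\epsilon_qw_q$.

By Cauchy–Schwarz and Lemma B.2, the final term contributes at most $C\epsilon_{q_1}\zeta_i=C\epsilon_{q_1}w_{q_1}$. Summing over $q$ proves the lemma. ∎

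**Proof of Theorem 4.2.** Let $k_*$ be the largest $k$ with $D_k\ge D_0$, or $0$ if there is none. By (2.1) and Lemmas B.2, B.3 and A.1(a)–(b),

$$
\mathbb E\Big|N^{-1}\sum_tB_t\Big|\le C\sum_{k\le k_*}I_{k0}+C\sum_{k>k_*}(I_{0k}+\zeta_k^2)\le C\sum_kA_k. \tag{B.2}
$$

Put $\xi_t=\psi_t-\theta-B_t$. Then $\mathbb E(\xi_t\mid\mathcal H_t)=m(X_t)-\theta$. So the $\xi_t$ are martingale differences for the filtration of the observations, with conditional second moments at most $\Lambda/\gamma_K+1$. Their average has variance at most $C/n$. The identity $\hat\theta-\theta=N^{-1}\sum_t(\xi_t+B_t)$ completes the proof. ∎

**Proof of the upper bound in Theorem 4.1.** Given $\mathcal G$, let $\mathcal F_j$ be the union of the available sets $\mathcal G_j(2^{-q})$, $q\ge0$. Define

$$
L_j(f)=\min\{\log|\mathcal G_j(2^{-q})|+q+1:f\in\mathcal G_j(2^{-q})\}.
$$

This is a library. For $P\in\mathcal P(\mathcal G)$,

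$$H_j^P(\epsilon)\le H_j(\epsilon/2)+\lambda(\epsilon),\qquad \lambda(\epsilon)=2\log_2(4/\epsilon).$$

Let $(x,y)$ lie in the $k$-th region for $H^P$. Then either $(x/2,y/2)$ lies in the $k$-th region for $H$, or

$$nx^2\vee N_ky^2\le2\lambda(x\wedge y).$$

In the second case, either $x\wedge y\le1/n$ or $(x\vee y)^2\le4\log_2(4n)/n$. Therefore

$$
A_k(H^P)\le4A_k(H)+C(\log n)/n. \tag{B.3}
$$

Now apply Theorem 4.2. ∎

## C. Proof of asymptotic normality

**Proof of Theorem 4.3.** Write $\gamma=\gamma_K$ and $M=N/J$. Constants may now depend on the moment bounds. Since $H_j^P\ge1$, we have $A_K\ge1/n$. The hypotheses thus imply $J=o(\sqrt n)$.

*Bias.* Applying (B.2) within each block and using Lemma A.1(d),

$$\mathbb E\Big|N^{-1}\sum_tB_t\Big|\le CJ\sum_kA_k=o(n^{-1/2}).$$

*Normality.* Given the past, $\xi_t$ has second moment at most $C/\gamma$ and fourth moment at most $C/\gamma^3$. Conditioning further on $X_t$ and the indicators shows that $\mathbb E\xi_t^2\ge c/\gamma$ for some $c>0$. Thus

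$$\Sigma_N:=M^{-1}\sum_{t\le M}\mathbb E\xi_t^2\asymp1/\gamma.$$

Since $M\gamma=n/J\to\infty$,

$$
\mathbb E\Big(\sum_{t\le M}\xi_t^2\Big)^2\le CM/\gamma^3+CM^2/\gamma^2\le CM^2/\gamma^2. \tag{C.1}
$$

Burkholder's inequality states that $\mathbb E(\sum\xi_t)^4\le C\mathbb E(\sum\xi_t^2)^2$ for martingale differences (Hall and Heyde, 1980, Theorem 2.10). The $J$ block sums are i.i.d. and centered, so their Lyapunov ratio is $O(1/J)$. Hence

$$(N\Sigma_N)^{-1/2}\sum_t\xi_t\xrightarrow{d}\mathcal N(0,1).$$

*Variance estimation.* By (C.1) and Chebyshev's inequality across blocks, $\|\xi\|_N^2/\Sigma_N\to1$ in probability. Lemmas 2.1(b), B.2 and A.1(c)–(d) give

$$
\mathbb E\|B\|_N^2\le CJ\sum_k(\zeta_0\wedge\zeta_k)^2\le CJ\sum_kA_k/\gamma=o(1/\gamma).
$$

Now $\psi_t-\hat\theta=\xi_t+B_t-(\hat\theta-\theta)$ and $\hat\theta-\theta=o_p(1)$. Therefore $\hat\Sigma/\Sigma_N\to1$ in probability, which proves the first assertion.

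*Efficiency.* Let $\psi_t^\circ$ be the summand in the stated expansion. Given $\mathcal H_t$, the difference $\psi_t-\theta-\psi_t^\circ$ has mean $B_t$ and second moment at most $C\sum_je_{j,t}^2/\gamma$. So the $\xi_t-\psi_t^\circ$ are martingale differences. By Lemmas B.2 and A.1(d), their average has variance at most $CJ\sum_j\zeta_j^2/n=o(1/n)$. ∎

## D. Proof of the lower bound

Fix a layer $k$. Let $X$ consist of a finite-valued variable $X_0$ and independent uniform signs $\sigma_{i,l}$, independent of $X_0$. Here $i$ ranges over a finite set and $1\le l\le M_i$.

Let $u_i,v_i\ge0$ be functions of $X_0$ such that

$$\sum_iu_i\le1/8,\qquad \sum_iv_i\le1/8,\qquad \sum_iu_iv_i=\Delta\ \text{ is constant}.$$

For $\mathbf l=(l_i)$, put $U=\sum_iu_i\sigma_{i,l_i}$ and $V=\sum_iv_i\sigma_{i,l_i}$. Take $Y$ binary.

Under $P_*$, let every $\nu_j$ equal $1/2$. Under $P_{\mathbf l}$, change only

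$$
m=\tfrac12-\Delta+U,\qquad \nu_k=\tfrac12(1+V).
$$

These laws satisfy Assumption 1, and $\theta(P_*)-\theta(P_{\mathbf l})=\Delta$.

**Lemma D.1.** Put $T_i=n\mathbb Eu_i^2+N_k\mathbb Ev_i^2$. If $\sum_ie^{6T_i}/M_i\le1/2$, then every estimator has risk at least $\Delta/4$ under one of these laws.

**Proof.** Let $G_{\mathbf l}=dP_{\mathbf l}/dP_*-1$ for one observation. It vanishes when $\Gamma_{k-1}=0$. Otherwise,

$$
G_{\mathbf l}=
\begin{cases}
-\rho_kV/(2-\rho_k),&\Gamma_k=0,\\
V,&\Gamma_k=1,\ \Gamma_K=0,\\
V+2(2Y-1)(U+UV-\Delta-\Delta V),&\Gamma_K=1.
\end{cases}
$$

Under $P_*$, the covariate is independent of the indicators and the observed outcome.

For two vectors $\mathbf l,\mathbf l'$, let $E=\{i:l_i=l_i'\}$, and let $U_E,V_E$ be the sums restricted to $E$. Condition on $X_0$, the indicators, the observed outcome and the signs $\sigma_{i,l_i}$ with $i\in E$. Then $G_{\mathbf l}$ and $G_{\mathbf l'}$ are independent and have a common conditional mean $\bar G$.

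This mean is obtained by replacing $U$, $V$ and $UV-\Delta$ by $U_E$, $V_E$ and $U_EV_E-\sum_{i\in E}u_iv_i$. The last variable is $U_EV_E$ centered given $X_0$, so its norm is at most $\|U_E\|/8$. Also $\Delta\le1/64$. Therefore

$$
\mathbb E_*(\bar G^2\mid\Gamma_K=1)\le\|V_E\|^2+4\big(\tfrac98\|U_E\|+\tfrac1{64}\|V_E\|\big)^2\le11\|U_E\|^2+2\|V_E\|^2 .
$$

We have $\rho_k^2P_*(\Gamma_{k-1}=1)\le\gamma_k$, $P_*(\Gamma_k=1)\le\gamma_k/2$ and $P_*(\Gamma_K=1)\le\gamma_K/2$. Summing over the three cases,

$$
0\le\mathbb E_*(G_{\mathbf l}G_{\mathbf l'})=\mathbb E_*\bar G^2\le6\big(\gamma_K\|U_E\|^2+\gamma_k\|V_E\|^2\big)=\frac6N\sum_{i\in E}T_i .
$$

Let $\bar P$ be the uniform mixture of the laws $P_{\mathbf l}^{\otimes N}$. Averaging over independent $\mathbf l,\mathbf l'$ gives

$$
1+\chi^2(\bar P,P_*^{\otimes N})\le\prod_i\big(1+e^{6T_i}/M_i\big)\le e^{1/2}<2 .
$$

So the total variation distance is at most $1/2$. The risks under $P_*^{\otimes N}$ and $\bar P$ thus sum to at least $\Delta/2$. ∎

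**Proof of the lower bound in Theorem 4.1.**

*The parametric term.* Compare $P_*$ with the law that changes $m$ to the constant $1/2+1/(4\sqrt n)$. The $N$-sample chi-square divergence is at most $e^{1/8}-1$. Working models with two elements are allowed because $H_0\ge1$. Hence $\mathcal R(H)\ge1/(16\sqrt n)$.

*The scales.* Fix $k$ and take the points of Lemma A.2. Put $R_i=nx_i^2\vee N_ky_i^2$, and discard the points with $R_i<200$. The discarded $x_i$ sum to at most $2\sqrt{200/n}$. The remaining points therefore satisfy

$$
\sum_ix_iy_i\ge A_k/5-2\sqrt{200/n}. \tag{D.1}
$$

If no point remains, the parametric bound suffices. Otherwise, split the points according to which term defines $R_i$. Within each group, the $R_i$ are distinct terms of a geometric progression with ratio four. Thus, for every nonempty subset $E$,

$$
\sum_{i\in E}R_i\le\tfrac83\max_{i\in E}R_i,\qquad \sum_iR_i^{-1}\le\frac{8}{3\cdot200}. \tag{D.2}
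$$

*Indistinguishability.* Set $u_i=x_i/16$, $v_i=y_i/16$ and $M_i=\lfloor e^{R_i/8}\rfloor$. Both amplitude sums are at most $1/8$, and $6T_i\le R_i/16$. By (D.2),

$$
\sum_i\frac{e^{6T_i}}{M_i}\le2\sum_ie^{-R_i/16}\le32\sum_iR_i^{-1}<\tfrac12 .
$$

Lemma D.1 gives risk at least $\sum_ix_iy_i/1024$.

*Entropy.* Let $\mathcal G_0(\epsilon)$ consist of the constant $1/2$ and all functions

$$\tfrac12-\Delta+\sum_{i:x_i\ge\epsilon}u_i\sigma_{i,l_i}.$$

The omitted terms have sup norm at most $\epsilon/8$. For $x_i\ge\epsilon$, membership in $\Omega_k$ gives $R_i\le H_0(x_i)\le H_0(\epsilon)$. By (D.2) and $H_0\ge1$,

$$
|\mathcal G_0(\epsilon)|\le1+e^{H_0(\epsilon)/3}\le e^{H_0(\epsilon)} .
$$

Define $\mathcal G_k(\epsilon)$ in the same way from $(1+V)/2$, keeping the terms with $y_i\ge\epsilon$. For every other $j$, take $\mathcal G_j(\epsilon)=\{1/2\}$. This system has entropy $H$, and $\mathcal P(\mathcal G)$ contains all the laws used above.

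Combining (D.1) with the parametric bound gives $\mathcal R(H)\gtrsim n^{-1/2}+A_k$. Taking the maximum over $k$ completes the proof. ∎

## E. Proofs of the corollaries

**Proof of Corollary 4.4.** Put $R=nx^2\vee N_ky^2$. The region $\Omega_k$ is the union of four rectangles in $(0,1]^2$:

$$
\{x<a_0,\ y<a_k\},\quad \{y<a_k,\ R\le L_0\},\quad \{x<a_0,\ R\le L_k\},\quad \{R\le L_0\wedge L_k\}.
$$

Their areas are the four stated terms. ∎

**Proof of Corollary 4.5.** Here $D_j=N_j^{1/(1+2\tau_j)}$ and $\zeta_j=D_j^{-\tau_j}$.

(a) For either $j\in\{0,k\}$, the description of $\Omega_k$ in the proof of Lemma A.1 gives

$$A_k\le n^{-1/2}\int_0^{\zeta_j}\sqrt{H_j(\epsilon)}\,d\epsilon.$$

The integral tends to zero when $\tau_j>1/2$.

(b) Let $j\in\{0,k\}$ have the smaller effective dimension, and let $i$ be the other index. Then $A_k=I_{ij}$. The integrand equals $\zeta_i$ up to $\epsilon_*=D_i^{-\tau_j}\le\zeta_j$. If $\tau_j=0$, this is the whole range of integration. Otherwise, beyond $\epsilon_*$ the integrand equals $\zeta_i(\epsilon/\epsilon_*)^{-1/(2\tau_j)}$, and $1/(2\tau_j)>1$. In both cases

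$$A_k\asymp\epsilon_*\zeta_i=D_i^{-(\tau_0+\tau_k)}.$$

Since $\tau_k<1/2$, we have $\sqrt n\,D_0^{-(\tau_0+\tau_k)}\to\infty$. So $A_k=O(n^{-1/2})$ is equivalent to $D_k^{\tau_0+\tau_k}\gtrsim\sqrt n$, which is the stated condition. ∎

**Proof of Corollary 4.6.**

*Upper bound.* After truncation to $[0,1]$, each $\nu_j$ is a 1-Lipschitz function of its linear predictor. For a finite sparsity $s$, enumerate the supports and round the coefficients to a grid of mesh $\epsilon/(s+1)$. This gives sup-norm nets with $H_j(\epsilon)=Cs\log(d/\epsilon)$.

The part of $\Omega_k$ with $x\wedge y\le1/n$ has area at most $2/n$. Elsewhere $H_0(x)\wedge H_k(y)\le CS_k$, because $d\ge n$. Hence

$$A_k\le2/n+C\delta_0(S_k)\delta_k(S_k),$$

and Theorem 4.1 gives the upper bound.

*Lower bound.* Fix $k$ and write $s=s_k$. In Lemma D.1, let $X_0$ be uniform on $\{1,\dots,s\}$. For $i\le s$, take

$$
M_i=\lfloor d/s\rfloor,\qquad u_i=\frac{\delta_0(S_k)}{16}\mathbf 1\{X_0=i\},\qquad v_i=\frac{\delta_k(S_k)}{16}\mathbf 1\{X_0=i\}.
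$$

Then $6T_i\le(\log d)/21$. Since $d\ge128\vee s^3$,

$$
\sum_ie^{6T_i}/M_i\le2s^2d^{-20/21}\le2d^{-2/7}\le\tfrac12 .
$$

Use the variables $\mathbf 1\{X_0=i\}\sigma_{i,l}$, padded with zeros, as the $d$ covariates. They are functions of the covariate in Lemma D.1, so its bound still applies.

The OR is linear in $s$ of these covariates. The $k$-th PS depends only on the sum of the same $s$ covariates, and this sum takes the values $\pm1$. Its logit is therefore affine in that sum, with coefficients in $[-1,1]$ after removing the offset. The other PS is constant. All the laws thus belong to the sparse model.

Lemma D.1 gives risk at least $\delta_0(S_k)\delta_k(S_k)/1024$. The two laws used for the parametric term also belong to the model. Since $N_1=N$ and $N_2=n$, this proves the rate. Condition (4.1) follows by treating $S_1\le n$ and $S_1>n$ separately. ∎
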